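# Bounded and divergent densities of states at zero energy for lattices with random transfer integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of states (DOS) is analysed for periodic lattices whose transfer integrals are independent, with a common bounded and compactly supported density, and whose diagonal elements are $-\gamma$ times the off-diagonal row sums. The DOS is proved to be bounded on every lattice if $\gamma\ne0,\pm1$, and on the triangular, kagome, f.c.c. and pyrochlore lattices for all $\gamma\ne1$. For $\gamma=0$, a sharp criterion is found for lattices obeying an expansion condition (which excludes bipartite ones), when the density is bounded below near zero. The DOS is then bounded if and only if every finite non-empty set of mutually non-adjacent sites has at least two more neighbours than members.

---

Random transfer integrals can sharpen a spectrum. The density of states (DOS) of a disordered chain diverges at zero energy [1], and a divergence is predicted for two-dimensional bipartite lattices [2]. Taraskin and Elliott [3] found another zero-energy singularity, caused by the sum rule of vibrational problems. They used a Hamiltonian which interpolates between pure off-diagonal disorder ($\gamma=0$) and the sum rule ($\gamma=1$). They also remarked, without proof, that the first singularity is absent on the f.c.c. lattice and that the second is lost for $\gamma\ne1$. Are bipartiteness and the sum rule, then, the only causes of a divergence? In this Letter, we show that they are the only possible causes for $\gamma\neq0$. For $\gamma=0$ there is a further, local cause, which we identify exactly for the expanding lattices defined below.

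Wegner's bound on the DOS [4] needs monotonic dependence on the random variables, which fails for $|\gamma|<1$. Klopp and Nakamura [5] bounded the DOS for random hopping, but only away from zero energy. General results which include zero energy give logarithmic continuity of the integrated DOS [6]. Exact zero modes due to a shortage of neighbours are well known [7]. The closest classification is that of Krüger and Renfrew [8], who related the singularity to matching properties of the variance profile for mean-field matrices whose block size tends to infinity. We know of no earlier zero-energy bound on the DOS for pure hopping on, for example, the f.c.c. or triangular lattice.

By a lattice, $V$, we mean an infinite connected graph, with coordination numbers at most $Z$, on which $\mathbb Z^D$ acts freely with a finite unit cell. Consider

$$
H=\sum_{\text{bonds }ij}t_{ij}\big(|i\rangle\langle j|+|j\rangle\langle i|-\gamma|i\rangle\langle i|-\gamma|j\rangle\langle j|\big),\qquad G(\varepsilon)=(H-\varepsilon)^{-1},\tag{1}
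$$

on $V$ or on a torus $\Lambda=V/L\mathbb Z^D$. The real variables $t_{ij}$ are independent, with a common density bounded by $\rho$, and units are such that $|t_{ij}|\le1$. Every box distribution is allowed. We write $g_\eta$ for $\pi^{-1}\langle\operatorname{Im}G_{yy}(i\eta)\rangle$ on $V$, averaged over $y$ in a cell. This is the DOS at zero energy, broadened by $\eta$.

A set $S$ of sites is *independent* if it contains no bond. Its *surplus* is $\sigma(S)=|N(S)|-|S|$, where $N(S)$ is the set of its neighbours. An independent set is *linked* if it is connected by steps between sites with a common neighbour. The surplus is additive over linked components. Let

$$\delta=\inf\{\sigma(S):S\text{ finite, non-empty and independent}\}.$$

We call $V$ *expanding* if, for some $c>0$, all sufficiently large finite linked sets obey $\sigma(S)\ge c|S|$.

**Theorem 1.** *For all large tori, all sites $y,y'$, all real $\varepsilon\ne0$ and all $K\ge1$,*

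$$\mathbb P\big(|G_{yy'}(\varepsilon)|>K\big)\le CK^{-\alpha},\tag{2}$$

*with $C$ independent of $L,y,y',\varepsilon,K$, in the following cases:*

*(a) $\gamma\ne0,\pm1$, any lattice, $\alpha=1$;*

*(b) $\gamma=-1$, $V$ non-bipartite, $\alpha=1$;*

*(c) $\gamma=0$, $V$ expanding with $\delta\ge2$, $\alpha=1$;*

*(d) $\gamma=0$, $V$ expanding with $\delta=0$ or $1$, any $\alpha<(\delta+1)/2$.*

*In cases (a)–(c), the mean number of eigenvalues in any interval $I$ is at most $C|I||\Lambda|$, and the DOS of $V$ exists and is bounded.*

**Theorem 2.** *Let $\gamma=0$, let $V$ be expanding, and let the density of $t_{ij}$ have a positive lower bound near zero. Then the DOS is bounded if and only if $\delta\ge2$. For $\delta<0$ it has an atom at zero energy. For every $\theta>0$ and small $\eta$,*

$$c\ln(1/\eta)\le g_\eta\le C_\theta\,\eta^{-\theta}\quad(\delta=1),\qquad c\,\eta^{-1/2}\le g_\eta\le C_\theta\,\eta^{-1/2-\theta}\quad(\delta=0).$$

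Heuristically, a site with $n$ bonds has all of them smaller than $u$ with probability $u^n$. It then traps a state of energy $u^2$, which contributes $|\varepsilon|^{n/2-1}$ to the DOS. A set of surplus $\delta$ acts like a site with $n=\delta+1$. The main task is to show that traps of arbitrary size and shape are no more effective.

We begin with Theorem 1. For $\varepsilon\ne0$, $H-\varepsilon$ is almost surely invertible, since its determinant is a polynomial which is non-zero at $t=0$. Let $f=|y\rangle$ or $|y\rangle+|y'\rangle$, $\psi=Gf$ and $X=\langle f|\psi\rangle$. By polarization, it suffices to bound $\mathbb P(|X|>K)$. We may assume that $K$ is large, and hence that $|\varepsilon|$ is bounded. At the cost of a factor of two, we also assume $|\psi_y|\ge|X|/2$. We have

$$-\partial X/\partial t_{ij}=Q_{ij}\equiv2\psi_i\psi_j-\gamma(\psi_i^2+\psi_j^2).$$

If an event $\mathcal B$ does not depend on $t_{ij}$, then for $\beta>0$

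$$\mathbb P\big(\mathcal B,\ |X|>K,\ |Q_{ij}|\ge\beta X^2\big)\le\frac{4\rho\,\mathbb P(\mathcal B)}{\beta K}.\tag{3}$$

Indeed, $1+X=\det(H-\varepsilon+|f\rangle\langle f|)/\det(H-\varepsilon)$, and $t_{ij}$ multiplies a matrix of rank at most two. Thus $1/X$, as a function of $t_{ij}$, is constant or takes each value at most twice. The integral of $|\partial(1/X)/\partial t_{ij}|=|Q_{ij}|/X^2$ over the region $|X|>K$ is therefore at most $4/K$, which gives Eq. (3). Algebraic dependence was used in place of monotonicity in Ref. [9], and lower bounds on the full gradient in Ref. [10].

For $|\gamma|>1$, we have $|Q_{yj}|\ge(|\gamma|-1)\psi_y^2$, and Eq. (3) gives Eq. (2). In case (b), $Q_{ij}=(\psi_i+\psi_j)^2$. Also, $2\psi_y$ is the alternating sum of $\psi_i+\psi_j$ along an odd closed walk of bounded length. Some bond of the walk thus has $Q_{ij}\ge cX^2$, and Eq. (3) again suffices.

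For $0<|\gamma|<1$,

$$Q_{ij}=-\gamma(\psi_j-\lambda\psi_i)(\psi_j-\lambda^{-1}\psi_i),\qquad\lambda+\lambda^{-1}=2/\gamma ,$$

where $\lambda$, $\lambda^{-1}$ and $\gamma$ are real and distinct. Let $\omega$ be the maximum of $|Q_{ij}|/\psi_y^2$ over bonds in the ball of radius 5 about $y$. Suppose that $\omega\le\beta$, where $1/K\le\beta\le\beta_0$ and $\beta_0$ is a small constant. By induction along a spanning tree, $\psi/\psi_y$ lies within $C\beta$, on the ball, of one of the finitely many vectors $\chi$ with $\chi_y=1$ and $\chi_j/\chi_i=\lambda^{\pm1}$ on every bond. The equation $(H-\varepsilon)\psi=f$ then gives

$$\Big|\sum_{j\sim w}t_{wj}(\chi_j-\gamma\chi_w)-\varepsilon\chi_w\Big|\le C\beta$$

at three fixed sites $w$, at distances $0$, $2$ and $4$ from $y$. No coefficient vanishes, so each condition has probability at most $C\beta$. The conditions involve disjoint sets of bonds, and any bond is absent from at least two of them. By Eq. (3), the range $\beta/2<\omega\le\beta$ contributes at most $C\beta/K$, which is summable over dyadic $\beta$. The ranges $\omega\le1/K$ and $\omega>\beta_0$ contribute $CK^{-3}$ and $C/K$. This proves Eq. (2) in case (a).

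Now let $\gamma=0$, with $V$ expanding and $\delta\ge0$. For a sufficiently large $s_0\ge\delta/c$, all finite linked sets obey

$$\sigma(S)\ge\delta+c\,(|S|-s_0)_+ .\tag{4}$$

This persists on large tori. To see this, lift a linked set $S\subset\Lambda$ to a linked component $\tilde S$ of its preimage, with stabilizer $\Gamma\subset L\mathbb Z^D$. Then $S=\tilde S/\Gamma$ and $N(S)=N(\tilde S)/\Gamma$. If $\Gamma$ is trivial, the surplus is unchanged. Otherwise $S$ winds round the torus, so $|S|\ge s_0$. Take a finite linked subset of $\tilde S$ which projects onto $S$ and meets its translates by a basis of $\Gamma$. Applying the expansion condition to the union of its translates over growing boxes in $\Gamma$ gives $\sigma(S)\ge c|S|$, and hence Eq. (4).

Let $d$ denote distance in $\Lambda$. Balls of radius $r$ have at most $C(1+r)^D$ sites. Fix a constant $C_0$. For a site $x$ and an integer $m\ge1$, call a real vector $\phi$ a *trap* if $\phi_x=1$, $|\phi_w|\le2^{-d(x,w)}$ for all $w$, the set $T=\{i:|\phi_i|>2^{-m}\}$ is independent, and

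$$\Big|\sum_{i\in T,\ i\sim w}\kappa_{wi}t_{wi}\phi_i\Big|\le C_02^{-m}\quad\text{for all }w\in N(T),\tag{5}$$

where $\kappa_{wi}=4^{d(x,i)-d(x,w)}\in[\frac14,4]$. Let $\mathcal B_{xm}$ be the event that a trap exists.

For a site $j$ and $0\le l\le m$, define $\mathcal B_{xm}^{jl}$ in the same way, but omit Eq. (5) at $w=j$. Require instead that $|\phi_j|\le2^{-m}$ and $|\phi_i|\le2^{-l}$ for all $i\sim j$. This event does not depend on any bond at $j$.

**Lemma 1.** *Under Eq. (4), for every $\theta>0$,*

$$\mathbb P(\mathcal B_{xm})\le C_\theta2^{-(\delta+1-\theta)m},\qquad\mathbb P(\mathcal B_{xm}^{jl})\le C_\theta2^{m-l}\,2^{-(\delta+1-\theta)m}.$$

*Proof.* We use a net argument, as for rectangular and structured random matrices [11], with a mesh adapted to the trap. We may assume that $m$ is large. For $1\le r\le m$, let $S_r$ be the linked component of $x$ in $\{|\phi|>2^{-r}\}$. It lies within distance $r$ of $x$. Put $e_r=(|S_r|-s_0)_+$, $E_k=e_1+\dots+e_k$ and $J=C_1\ln m$, with $C_1$ to be chosen. There is a $k$ such that

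$$(1-\theta)m\le k\le m,\qquad E_k\ge Je_k.\tag{6}$$

Otherwise $E_k\ge1$ and $E_k\ge(1+1/J)E_{k-1}$ throughout this range, which contradicts $E_m\le Cm^{D+1}$.

Let $S=S_k$. For $i\in S$, define the height $h_i\in\{1,\dots,k\}$ by $2^{h_i-1}<2^k|\phi_i|\le2^{h_i}$. Round $\phi_i$ away from zero to a multiple $\tilde\phi_i$ of $2^{-k}$. Given $(k,S,h)$, each $\tilde\phi_i$ has $2^{h_i}$ possible values, except that $\tilde\phi_x=1$, where $h_x=k$. There are therefore $2^{\sum h_i-k}$ possible vectors $\tilde\phi$. The data $(k,S,h)$ also determine $S_1,\dots,S_k$.

If $w\in N(S)$, every neighbour of $w$ outside $S$ has $|\phi|\le2^{-k}$. So Eq. (5) implies

$$\Big|\sum_{i\in S,\ i\sim w}\kappa_{wi}t_{wi}\tilde\phi_i\Big|\le C2^{-k}.$$

For fixed $\tilde\phi$, this has probability at most $C2^{-h_w^*}$, where $h_w^*$ is the greatest height of a neighbour of $w$ in $S$. Different $w$ involve disjoint sets of bonds, because $S$ is independent. Omitting $w=j$ costs a factor of at most $2^{h_j^*}\le2^{m-l}$. Summing over level sets and discarding the components not containing $x$, whose surplus is non-negative, we get

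$$\sum_{w\in N(S)}h^*_w-\sum_{i\in S}h_i=\sum_{r=1}^k\sigma(\{h>k-r\})\ge\sum_{r=1}^k\sigma(S_r)\ge\delta k+cJe_k ,$$

by Eqs. (4) and (6). The number of pairs $(S,h)$ with $|S|=s$ is at most $(Cm^{D+1})^s$. Hence, with $C_2$ independent of $C_1$,

$$\mathbb P(\mathcal B_{xm})\le m\,2^{-(\delta+1)(1-\theta)m}\sum_{s\ge1}m^{C_2s}\,2^{-cJ(s-s_0)_+}.$$

The same bound, multiplied by $2^{m-l}$, holds for $\mathcal B_{xm}^{jl}$. For large $C_1$, the sum is at most $Cm^{C_2s_0}$. Since $\theta$ is arbitrary, the lemma follows. ∎

We now extract a trap from $\psi$ when $|X|>K$. Choose $x$ to maximize $2^{-d(x,y)}|\psi_x|$, and put $p=d(x,y)$. Then $|\psi_x|\ge2^{p-1}|X|$. By the triangle inequality,

$$\phi_w=4^{-d(x,w)}\psi_w/\psi_x$$

obeys $|\phi_w|\le2^{-d(x,w)}$. Moreover, $\sum_{i\sim w}\kappa_{wi}t_{wi}\phi_i$ differs from $\varepsilon\phi_w$ by at most $2^{1-p}/K$.

Let $M=\lfloor\frac12\log_2K\rfloor$, and let $u$ be the maximum of $\min(|\phi_i|,|\phi_j|)$ over all bonds. For a suitable fixed $C_0$, $\phi$ is a trap whenever $m\le M+p$ and $u\le2^{-m}$. Thus either $\mathcal B_{x,M+p}$ occurs, or $2^{-m-1}<u\le2^{-m}$ for some $1\le m<M+p$.

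In the second case, let $j$ be an end of a maximizing bond with $|\phi_j|=u$, so that $d(x,j)\le m$. Let $i$ be its neighbour of largest amplitude, with $2^{-l-1}<|\phi_i|\le2^{-l}$ and $0\le l\le m$. Then $\mathcal B^{jl}_{xm}$ occurs, and

$$|Q_{ij}|\ge2|\phi_i\phi_j|\psi_x^2\ge2^{2p-m-l-3}X^2 .$$

Using Eq. (3) and Lemma 1, and summing over $x,m,j,i,l$, we obtain

$$\mathbb P(|X|>K)\le C\sum_{p\ge0}(1+p)^D\Big[2^{-(\delta+1-\theta)(M+p)}+\frac{4^{-p}}K\sum_{m<M+p}m^{D+1}2^{-(\delta-1-\theta)m}\Big].$$

For small $\theta$, this is at most $C/K$ if $\delta\ge2$, and at most $CK^{-(\delta+1)/2+\theta}$ if $\delta=0$ or $1$. Equation (2) is proved.

The passage from Eq. (2) to the DOS is standard [12]. Near a pole of $G_{yy}$ of weight $w$, the set where $|G_{yy}|>K$ has length asymptotic to $2w/K$. By Fatou's lemma, the mean spectral weight at $y$ in an open interval $I$ is at most

$$\liminf_{K\to\infty}\frac K2\int_I\mathbb P(|G_{yy}(\varepsilon)|>K)\,d\varepsilon ,$$

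which is at most $C|I|$ when $\alpha=1$. The averaged spectral measures converge weakly as $L\to\infty$, and this completes the proof of Theorem 1. ∎

For $0<s<\alpha$, the subharmonic function $|G_{yy'}|^s$ is bounded by the Poisson integral of its real boundary values. So Eq. (2) also gives

$$\sup_{\eta>0}\big\langle|G_{yy'}(i\eta)|^s\big\rangle<\infty ,\tag{7}$$

uniformly in $L$, and hence on $V$. As $|G_{yy}(i\eta)|\le1/\eta$, we get $g_\eta\le C\eta^{s-1}$. These are the upper bounds in Theorem 2.

Equation (7), with $s<1/2$, also holds after a finite set $W$ is deleted, provided that $V-W$ has no independent set of negative surplus. Indeed, the proof for $\gamma=0$ used only Eq. (4) and the bounds on coordination and on balls. Deletion lowers a surplus by at most $|W|$, and small linked sets in $\Lambda-W$ have non-negative surplus because they lift to $V-W$. So Eq. (4) holds on $\Lambda-W$ with $\delta=0$ and a larger $s_0$.

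We turn to the lower bounds. If $\sigma(S)<0$, then $H\psi=0$, for $\psi$ supported on $S$, has more unknowns than equations. This gives the known atom [7].

For $\delta=0$ or $1$, we must separate a trap from its surroundings without creating zero modes in them. A *cover* of a graph is a partition of its sites into single bonds and finite cycles. It defines a permutation $\pi$ taking each site to a neighbour. A cover exists if and only if no finite independent set has negative surplus [13]. The criterion also applies to our infinite graphs. For finite $Y$, apply it to the independent set $Y\setminus N(Y)$ to get $|N(Y)|\ge|Y|$. Hall's theorem for families of finite sets [13] then gives an injection taking each site to a neighbour, and its infinite orbits can be cut into bonds.

**Lemma 2.** *Let $V$ be expanding, with $\delta=0$ or $1$. There are an independent set $S$ of surplus $\delta$, a site $x\in S$ and a finite $W\supset S\cup N(S)$ such that $V-W$ and $W-x$ have covers. If $\delta=1$, so has $W-x-a-b$, for two neighbours $a,b$ of $x$.*

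*Proof.* Let $\delta=0$, and call independent sets of zero surplus *tight*. Fix a cover of $V$. A tight set obeys $N(S)=\pi(S)=\pi^{-1}(S)$, and so does the union $U$ of all tight sets.

We claim that $U\ne V$. By expansion, there is a largest linked tight set $S$. Take $v\notin S\cup N(S)$ adjacent to $N(S)$, and suppose that $v$ lies in a tight set $S'$. Any neighbour of $S'\setminus N(S)$ lies outside $S$ and equals $\pi(i)$ with $i\in S'$, so that $i\notin\pi^{-1}(S)=N(S)$. Hence $S\cup(S'\setminus N(S))$ is tight. Its linked component containing $S$ also contains $v$, a contradiction.

If $U\subset N(U)=\pi^{-1}(U)$, then $N(U)=\pi(U)\subset U$, which is impossible because $V$ is connected. So we can choose $x\in U\setminus N(U)$, and now let $S$ be a tight set containing $x$. Deleting $x$ lowers the surplus of no tight set, so $V-x$ has a cover. Let $W$ consist of $x$ and the pieces of this cover which meet $S\cup N(S)$.

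Now let $\delta=1$. Take a smallest $S$ of surplus one, any $x\in S$ and two neighbours $a,b$ of $x$. Non-empty proper subsets of $S$ have surplus at least two, so Hall's theorem matches $S-x$ onto $N(S)-a-b$. Also, $V-S-N(S)$ has a cover, since a set of negative surplus there could be added to $S$ to contradict $\delta=1$. We thus have a cover of $V-x-a-b$, with permutation $\pi$. Let $W$ consist of $x,a,b$ and the pieces meeting the ball of radius $r$ about $x$. It remains to cover $W-x$ for large $r$.

If this is impossible, $W-x$ contains a linked set $S'$ of negative surplus. Its neighbours there include $\pi(S'\setminus\{a,b\})$. So $S'$ contains $a$ or $b$, and has at most one further neighbour in $W-x$. It must also have a neighbour outside $W$, because its surplus in $V-x$ is non-negative. Hence the number $n_k$ of its sites within distance $k\le r$ of $x$ is at least $\lfloor k/2\rfloor$. For $\delta=1$, Eq. (4) and additivity give $|N(Y)|\ge(1+c')|Y|$ for all finite independent $Y$, with $c'>0$. Therefore

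$$(1+c')\,n_k\le n_{k+2}+2\qquad(k<r).$$

This forces exponential growth of $n_k$, which contradicts $n_r\le Cr^D$ for large $r$. ∎

Let $P_1=\det H_{W-x}$ and, for $\delta=1$, let $P_2=\det H_{W-x-a-b}$. The monomials of these polynomials correspond one-to-one to covers. Each single bond contributes $-t_{ij}^2$, and each cycle of length $n\geq3$ contributes $2(-1)^{n-1}$ times the product of its transfer integrals. Neither polynomial vanishes identically.

Moreover, $P_1P_2$ takes negative values. Consider its lexicographically leading monomial, which dominates for suitable magnitudes of the variables. If it has an odd exponent, its sign can be reversed. If not, the two leading covers have the same cycles. Their numbers of single bonds then differ by one, so the coefficient is negative.

Choose a configuration $t^*$ on $W-x$ with $P_1\ne0$ and, if $\delta=1$, with $P_1P_2<0$. By homogeneity, we can take it inside the range where the density is bounded below. Consider the event that:

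(i) the elements of the Green function of $V-W$ at $i\eta$, between sites adjacent to $W$, are at most $K_0$ in modulus;

(ii) the bonds in $W-x$ are within $\tau$ of $t^*$, and those leaving $W$ are smaller than $\tau$ in modulus.

By Eq. (7) for $V-W$, we can fix $K_0$ so that (i) has probability at least $1/2$ for all $\eta$. We then fix a small $\tau$. The event has probability bounded below uniformly in $\eta$, and it does not involve the vector $\mathbf t$ of bonds at $x$. We condition on all other bonds, within this event.

Eliminating $V-W$ produces a self-energy $\Sigma=O(\tau^2)$. The complex symmetric matrix $R=(H_{W-x}-\Sigma)^{-1}$ is within $O(\tau)$ of the inverse of $H_{W-x}$ at $t^*$. The Schur complement formula gives

$$G_{xx}(i\eta)=-1/F,\qquad F=\mathbf t^TR\,\mathbf t+O(\eta),\qquad\operatorname{Im}F\ge\eta,\tag{8}$$

where the error is a quadratic polynomial in $\mathbf t$ with coefficients $O(\eta)$.

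The $|S|-1$ rows of $H_{W-x}-\Sigma$ labelled by $S-x$ are real, linearly independent and supported on $N(S)$. They annihilate the columns of $R$ labelled by $N(S)$. The block of $R$ on $N(S)$ thus has its range in the complex span of $\delta+1$ real orthonormal vectors. By symmetry, $\mathbf t^TR\,\mathbf t$ is a bounded quadratic form in only $\delta+1$ real linear functions of $\mathbf t$, each of norm at most one.

For $\delta=0$, the single linear function is smaller than $\sqrt\eta$ in modulus with probability at least $c\sqrt\eta$. Then $|F|\le C\eta$ and $\operatorname{Im}G_{xx}=\operatorname{Im}F/|F|^2\ge c/\eta$. Thus $g_\eta\ge c\,\eta^{-1/2}$.

For $\delta=1$, the block $q$ of $R$ on $\{a,b\}$ is within $O(\tau)$ of a real matrix $q_*$, with $\det q_*=P_2/P_1<0$ by Jacobi's identity. Since $q$ is invertible, $\mathbf t^TR\,\mathbf t=\xi^Tq\,\xi$, where $\xi$ is $(t_{xa},t_{xb})$ plus a bounded real linear function of the other components of $\mathbf t$. Restrict those components to a small cube, so that the conditional density of $\xi$ is bounded below on a fixed disc about the origin. In real coordinates which bring $q_*$ to normal form,

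$$F=\xi_1^2-\xi_2^2+O(\tau|\xi|^2+\eta),\qquad|\partial F/\partial\xi_1|\le C(|\xi|+\eta).$$

For each $\xi_2\in[\eta^{1/3},c]$, $\operatorname{Re}F$ vanishes at some $\xi_1\in(\xi_2/2,2\xi_2)$. There $F=iv$, with $0<v\le C\xi_2^2$. On an interval of length $cv/\xi_2$ about this point, $|F-iv|\le v/2$, and so $\operatorname{Im}G_{xx}\ge2/(9v)$. Integration over $\xi_1$ gives at least $c/\xi_2$. Integration over $\xi_2$ then gives $g_\eta\ge c\ln(1/\eta)$, and Theorem 2 is proved. ∎

The hypotheses are easily checked for familiar structures. If every site has coordination $Z$, then $Z\sigma(S)$ counts the adjacent ordered pairs $(w,w')$ with $w\in N(S)$ and $w'\notin S$. If $V$ is also non-bipartite, each site of $S$ lies on an odd closed walk of bounded length. This walk cannot alternate between $S$ and $N(S)$ throughout, so it contains such a pair. All these lattices are therefore expanding.

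In the triangular, kagome, f.c.c. and pyrochlore lattices, the bonds form infinite straight lines, with $Z/2\ge2$ lines through each site. At least $Z/2+1$ lines meet $S\cup N(S)$, and each leaves it in both directions. Hence $Z\sigma(S)>Z$, i.e. $\delta\ge2$. By Theorem 1, the DOS of these four lattices is bounded for every $\gamma\ne1$.

The absence of bipartiteness is not enough, however. Add to the f.c.c. lattice a sufficiently sparse periodic array of extra sites, each bonded to $n=1$, $2$ or $3$ mutually adjacent host sites. A linked set with $s\ge1$ host sites contains at most $s$ extra sites. It has at least $\max(12,3s)$ host neighbours, since at most four of the twelve neighbours of an f.c.c. site are mutually non-adjacent. Its surplus is therefore at least $\max(4,s)$. The decorated lattice is thus expanding, with $\delta=n-1$. Under the assumptions of Theorem 2, $g_\eta$ diverges with exponent $1/2$ for $n=1$, diverges at least logarithmically for $n=2$, and stays bounded for $n=3$.

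In conclusion, we have proved a Wegner bound through zero energy for the Hamiltonian (1) with $\gamma\ne0,\pm1$ on every lattice, and with $\gamma=-1$ on non-bipartite lattices. For pure off-diagonal disorder on expanding lattices, with a density bounded below near zero, a divergence occurs precisely when $\delta\le1$. Boundedness does not exclude a finite cusp, such as that found in three dimensions in Ref. [3], and the exact logarithmic factors for $\delta=0,1$ are not determined here. Our bounds do not address the sum-rule case $\gamma=1$, its equivalent $\gamma=-1$ on bipartite lattices, or $\gamma=0$ on lattices which are not expanding.

---

[1] F. J. Dyson, Phys. Rev. **92**, 1331 (1953).

[2] R. Gade, Nucl. Phys. B **398**, 499 (1993).

[3] S. N. Taraskin and S. R. Elliott, arXiv:cond-mat/0111276.

[4] F. Wegner, Z. Phys. B **44**, 9 (1981).

[5] F. Klopp and S. Nakamura, J. Math. Phys. **44**, 4975 (2003).

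[6] W. Craig and B. Simon, Commun. Math. Phys. **90**, 207 (1983); C. Bordenave, arXiv:2606.03006.

[7] B. Sutherland, Phys. Rev. B **34**, 5208 (1986); M. Inui, S. A. Trugman, and E. Abrahams, Phys. Rev. B **49**, 3190 (1994).

[8] T. Krüger and D. Renfrew, arXiv:2108.08811.

[9] A. Elgart, M. Tautenhahn, and I. Veselić, arXiv:1011.5648; A. Elgart, M. Shamis, and S. Sodin, arXiv:1201.2211.

[10] L. Erdős and D. Hasler, Ann. Henri Poincaré **13**, 1719 (2012).

[11] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, Adv. Math. **195**, 491 (2005); M. Rudelson and O. Zeitouni, Random Struct. Algorithms **48**, 183 (2016).

[12] M. Aizenman and S. Warzel, *Random Operators* (AMS, Providence, 2015).

[13] W. T. Tutte, Proc. Am. Math. Soc. **4**, 922 (1953); M. Hall, Bull. Am. Math. Soc. **54**, 922 (1948); L. Lovász and M. D. Plummer, *Matching Theory* (North-Holland, Amsterdam, 1986).
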